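# Order Matters: Tight Bounds on Demographic Coherence for Private Releases of Unshuffled Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Demographic coherence, introduced by Bun, Carmosino, Jain, Kaptchuk and Sivakumar, asks that predictors built from a data release treat the sampled and held-out halves of a dataset alike. They prove that order-invariant differentially private algorithms enforce it, and suggest that order invariance can be dropped by sorting the input or by doubling $\varepsilon$.

We show that dropping it turns $\varepsilon$ into $\sqrt\varepsilon$. Suppose that sampled records keep their original order, and that we protect $K$ subgroups of size at least $\gamma\ge3\ln(K/\beta)$ with failure probability $\beta\le1/4$. The smallest Wasserstein tolerance enforced by all $(\varepsilon,\delta)$-differentially private algorithms, over all dataset sizes, is
$$\Theta\Big(\min\Big\{1,\sqrt{\varepsilon+K\delta/\beta+\ln(K/\beta)/\gamma}\Big\}\Big).$$

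We also determine how confident an observer can become that one person was sampled. Consider $\varepsilon$-differentially private algorithms run on half of $n$ records, and output events of probability at least $q$. If $\varepsilon\to0$ and $\sqrt\varepsilon\ln\min\{n,\ln(1/q)\}\to s$, the largest posterior probability of membership tends to $\operatorname{sech}^2\big((\ln(1+\sqrt2)-s/\sqrt2)_+\big)$. On large enough datasets, a very rare report can therefore all but certify membership, however small $\varepsilon$ is.

## 1 Introduction

Differential privacy (DP) [2] is often defined for arrays, with two inputs being neighbors if they differ in one position. Demographic coherence [1] concerns membership: a report is computed from a random half of a dataset, and no predictor derived from it should separate that half from the other. The two viewpoints fit together when the algorithm ignores the order of its input. Otherwise, one person's participation can shift every later row.

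To see how this arises, consider a curator whose sample is sorted by address. To estimate population density, the curator publishes, for each neighborhood, the number of rows whose address is close to the address $k$ rows later. Each row enters at most two comparisons, so Laplace noise of scale $3/\varepsilon$ makes this an $\varepsilon$-DP function of the array. How coherent is the release?

**The role of order invariance.** The conversions from DP to coherence in [1, Theorems 8 and 9] assume order invariance. For the whole population of a large dataset, they give a tolerance of $O(\varepsilon)$. A footnote to the second theorem says that the assumption can be removed by doubling $\varepsilon$, and Appendix B.1 of [1] suggests meeting it by sorting or shuffling.

A uniformly random shuffle does work, and we do not contradict the theorems that assume order invariance. Sorting and doubling do not work: the release above can have incoherence of order $\sqrt\varepsilon$.

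### 1.1 Our Contributions

– **A lower bound.** For every $\varepsilon\le1$ and all large $n$, we give an $\varepsilon$-DP noisy histogram with incoherence $\Omega(\sqrt\varepsilon)$ on the whole population, for a predictor that sees entire records. Over an infinite universe, the same bound holds after any deterministic rule for reordering the input (Section 7).

– **A matching upper bound.** We prove a conversion from $(\varepsilon,\delta)$-DP to coherence without order invariance (Section 6). Its parameters do not depend on $n$. For $\beta\le1/4$ and $\gamma\ge3\ln(K/\beta)$, it is optimal up to constants in all parameters at once.

– **A limit law for individual membership.** For pure DP, we find the exact limit, as $\varepsilon\to0$, of the largest posterior probability of membership (Section 8). The limit reaches $1$ when $\sqrt\varepsilon\ln n$ reaches $\sqrt2\ln(1+\sqrt2)\approx1.246$, provided arbitrarily rare reports are allowed.

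## 2 Overview of Framework

The experiment of [1] fixes a dataset $X=(x_1,\dots,x_n)$, draws a random half $I\subseteq[n]$, and gives the curator $X_a=(x_i)_{i\in I}$. We read this as a list in increasing order of index. Sorting the sample by a fixed key gives the same model, since we can number the records of $X$ by that key.

The ordered sample has a useful locality property. Take an interval of the file and rearrange its members without changing their number. Every member outside the interval keeps its row. So DP hides the arrangement within an interval of length well below $1/\varepsilon$. It offers much less protection for the *number* of members in an interval of length $1/\varepsilon$. The fraction of members in such an interval fluctuates by about $\sqrt\varepsilon$, which is the source of the square root.

## 3 Overview of Technical Results

**Private algorithms can be incoherent at scale $\sqrt\varepsilon$.**

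**Theorem 1** (Informal version of Theorem 5). *For $\varepsilon\le1$ and large $n$, some $\varepsilon$-DP algorithm admits a predictor with incoherence $\Omega(\sqrt\varepsilon)$, with high probability.*

We compare rows about $1/\varepsilon$ apart. Changing one row affects two comparisons. Inserting a row affects all the comparisons that straddle it, and reverses about a $\sqrt\varepsilon$ fraction of them.

**They cannot be much worse.**

**Theorem 2** (Informal version of Theorem 4). *Every $(\varepsilon,\delta)$-DP algorithm enforces $(\alpha,\beta)$-coherence for $K$ subgroups of size at least $\gamma$, provided that $\varepsilon$, $K\delta/\beta$ and $\ln(8K/\beta)/\gamma$ are at most a small constant times $\alpha^2$.*

We grow an interval around a record, one position at a time. By locality, the posterior arrangement inside each interval has small relative entropy from uniform. This limits how quickly the posterior density of members can change with the interval's length. A martingale argument then combines the estimates for different records.

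**Rare reports reveal more.** Each doubling of the interval beyond length $1/\varepsilon$ allows a further change of order $\sqrt\varepsilon$, and these changes can accumulate.

**Theorem 3** (Informal version of Theorem 9). *For $\varepsilon\le1$ and small $q$, an output event of probability $q$ of an $\varepsilon$-DP algorithm moves a record's membership probability by $O(\sqrt\varepsilon\log\log(1/q))$. The double logarithm is necessary on large enough datasets.*

In the limit $\varepsilon\to0$, the extremal density $p$ of members in an interval of length $t$ solves $dp/d\ln t=-\sqrt{2\varepsilon}\,p\sqrt{1-p}$. A single noisy count produces this profile.

## 4 Related Work

**Privacy and generalization.** For independent records, DP gives generalization error of order $\varepsilon$ [3]. Jung et al. [4] analyze the posterior given the output, and Steinke, Nasr and Jagielski [5] reveal independent membership bits one at a time. Our martingale argument follows their approach. Their bound of $e^{\varepsilon}$ on posterior odds under pure DP fails here, as Theorem 9 shows.

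The best earlier bound we know for ordered samples comes from Dwork et al. [6]. They show that an $\varepsilon$-DP algorithm on $n/2$ rows has max-information at most $\varepsilon n/2$ under any input distribution. Through [1, Theorem 4], this gives a privacy term of order $\sqrt{\varepsilon n/\gamma}$, which is vacuous for subgroups smaller than $\varepsilon n$. Approximate DP gives no comparable max-information bound under general distributions [7].

**Correlated data.** Correlations are known to weaken the inferential guarantees of DP [8]. Ghosh and Kleinberg [9] characterize the worst case for positively affiliated binary data. In our setting the membership bits are nearly independent, and the correlation comes from storing the sample in order.

**Order and adjacency.** Casacuberta et al. [10] distinguish ordered from unordered adjacency in DP libraries and use random permutations to pass between them. Random-walk alignment underlies the embedding of edit distance into Hamming distance in [11]. Berger et al. [12] study deterministic ways to list a set so that changing one element changes few positions. They give a polylogarithmic construction for finite universes and a lower bound by Ramsey's theorem, an idea we reuse in Corollary 7. The logarithmic growth in Lemma 2 parallels that of functions of bounded mean oscillation [13].

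## 5 Formal Definitions

**Notation.** Let $n$ be even and let $I$ be a uniformly random subset of $[n]$ of size $n/2$.

- The indicator vector of $I$ is $\xi\in\{0,1\}^n$, and $\sigma_i=2\xi_i-1$.
- The sample $X_a=X[\xi]$ lists $(x_i)_{i\in I}$ in increasing order of $i$. The remaining records form $X_b$.
- Binary entropy and binary relative entropy, in nats, are $H(p)$ and $d(a\|p)$. We write $x_+=\max\{x,0\}$.
- The Wasserstein distance between distributions on $[-1,1]$ with CDFs $F,G$ is $W_1=\int_{-1}^1|F-G|$. It is at least the difference of their means.

**Definition 1** (Differential privacy [2]). An algorithm $\mathcal A$ on arrays of a fixed length is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(z)\in E]\le e^\varepsilon\Pr[\mathcal A(z')\in E]+\delta$ for all events $E$ and all arrays $z,z'$ differing in one position. When $\delta=0$ we say that it is $\varepsilon$-DP.

**Definition 2** (Coherence enforcement [1]). An algorithm $\mathcal A$ *enforces $(\alpha,\beta)$-coherence* for a collection $\mathcal C$ of subgroups, with size constraint $\gamma$, if the following holds for every dataset $X$ and every learner $\mathcal L$. Let $h=\mathcal L(\mathcal A(X_a))$ be the resulting $[-1,1]$-valued predictor. With probability at least $1-\beta$, for every $C\in\mathcal C$ containing at least $\gamma$ records of $X$, the empirical distributions of $h$ on $X_a\cap C$ and $X_b\cap C$ are within distance $\alpha$ in $W_1$. We count an empty side as a failure.

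The definition in [1] also has a *lens*, which limits the features that $h$ sees. Our upper bound holds for every lens, and our lower bounds use the full lens. We write $h_i$ for the prediction on $x_i$.

We use two elementary facts.

**Fact 1.** The split can be generated by choosing a uniformly random perfect matching of $[n]$ and tossing a fair coin for each pair. Given the matching, $\sum_{i\in U}\sigma_i$ is a sum of at most $|U|$ independent signs, for every $U\subseteq[n]$.

**Fact 2.** Let $|D|=m$, let $v=|D\cap I|\notin\{0,m\}$, and suppose $\sum_{i\in D}c_i=0$. The mean of $c$ on $D\cap I$ minus its mean on $D\setminus I$ equals
$$\frac12\Big(\frac1v+\frac1{m-v}\Big)\sum_{i\in D}c_i\sigma_i.$$
The coefficient is at least $2/m$. If $m/4\le v\le3m/4$, it is at most $8/(3m)$.

## 6 Differentially Private Algorithms Enforce Coherence on Ordered Data

**Theorem 4.** *Let $\varepsilon>0$, $\delta\ge0$, $\beta\in(0,1)$ and $\alpha\in(0,2]$. Every $(\varepsilon,\delta)$-DP algorithm enforces $(\alpha,\beta)$-coherence for every collection of at most $K$ subgroups, with size constraint $\gamma$, provided that*
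$$\alpha\ge58\sqrt{\varepsilon+\frac{8K\delta}{\beta}}+31\sqrt{\frac{\ln(8K/\beta)}{\gamma}}.$$

We have not optimized the constants. The main ingredient is Lemma 2, which compares a record with the intervals around it.

### 6.1 Posterior Densities Change Slowly with Scale

Call a function $g\ge0$ of the membership bits *$\varepsilon$-smooth* if $g(\xi)\le e^{\varepsilon N}g(\xi')$ whenever $\xi,\xi'$ agree outside an interval and both have $N$ ones inside it.

**Lemma 1.** *If $\mathcal A$ is $(\varepsilon,\delta)$-DP, $E$ is an event and $c\ge\delta/\varepsilon$, then $g(\xi)=\Pr[\mathcal A(X[\xi])\in E]+c$ is $\varepsilon$-smooth.*

*Proof.* Since $\delta+c\le e^\varepsilon c$, changing one position of $z$ multiplies $\Pr[\mathcal A(z)\in E]+c$ by at most $e^\varepsilon$. The arrays $X[\xi]$ and $X[\xi']$ differ in at most $N$ positions. ∎

**Lemma 2.** *Let $\{i\}=U_1\subset\dots\subset U_\ell$ be intervals with $|U_t|=t$. Let $P$ be a distribution of $\xi$ that is invariant under permuting the coordinates in $U_\ell$. Let $g$ be $\varepsilon$-smooth with $\mathbb E_Pg>0$, and let $\mu=gP/\mathbb E_Pg$.*

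*Write $a_t$ for the $\mu$-mean of the bit added at step $t$, and set $p_t=\frac1t\sum_{u\le t}a_u$ and $\kappa_t=d(a_t\|p_t)$. Then*
$$\sum_{u\le t}\kappa_u\le\min\{\varepsilon tp_t,\ \varepsilon^2t^2/8\}\qquad(t\le\ell),\tag{1}$$
$$|p_1-p_\ell|\le\min\Big\{2\varepsilon\sqrt\ell,\ \sqrt\varepsilon\,\big(4+(\log_2\varepsilon\ell)_+\big)\Big\}.\tag{2}$$

*Proof.* Let $N_t$ be the number of ones in $U_t$. Let $\mathcal G_t$ consist of $N_t$ and the bits outside $U_t$. Given $\mathcal G_t$, the arrangement inside $U_t$ is uniform under $P$. Under $\mu$, it has a density $f$ relative to uniform with $\max f/\min f\le e^{\varepsilon N_t}$.

Since $\min f\le1$, the relative entropy of this arrangement from uniform is at most $\varepsilon N_t$. With $\psi(\lambda)=\ln\mathbb Ef^\lambda$, the relative entropy also equals $\int_0^1\lambda\psi''(\lambda)\,d\lambda$. Here $\psi''$ is a variance of $\ln f$, so it is at most $(\varepsilon t)^2/4$. The relative entropy is therefore also at most $\varepsilon^2t^2/8$.

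Now reveal the bits of $U_t$ from the last one added to the first. Under $P$, given $\mathcal G_u$, the bit added at step $u$ has mean $N_u/u$. By the chain rule, the $\mu$-average of the relative entropy above is
$$\sum_{u\le t}\mathbb E_\mu\,d\big(\mu(\text{bit }u=1\mid\mathcal G_u)\,\big\|\,N_u/u\big)\ \ge\ \sum_{u\le t}\kappa_u,$$
where the inequality is joint convexity of $d$. Since $\mathbb E_\mu N_t=tp_t$, this proves (1).

For (2), the definition of $p_t$ gives
$$p_{t-1}-p_t=\frac{p_t-a_t}{t-1}.\tag{3}$$
Pinsker's inequality gives $|p_t-a_t|\le\sqrt{\kappa_t/2}$. Group the indices $t\le\ell$ into ranges $(T/2,T]$, where $T=2,4,8,\dots$ and $T<2\ell$. By Cauchy–Schwarz and (1), one range contributes at most
$$\Big(\frac1T\sum_{u\le\min\{T,\ell\}}\kappa_u\Big)^{1/2}\le\min\{\sqrt\varepsilon,\ \varepsilon\sqrt{T/8}\}$$
to $|p_1-p_\ell|$. Summing the second option over all $T$ gives at most $2\varepsilon\sqrt\ell$. Alternatively, the ranges with $T\le8/\varepsilon$ contribute at most $4\sqrt\varepsilon$ in total, and there are at most $(\log_2\varepsilon\ell)_+$ other ranges. ∎

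### 6.2 Proof of Theorem 4

Put $\eta=\varepsilon+8K\delta/\beta$ and $\Lambda=\ln(8K/\beta)$. The hypothesis implies $\eta\le1$ and $\gamma\ge8\Lambda$. Fix a learner. By post-processing, the vector of predictions $h$ is an $(\eta,\delta)$-DP function of $X_a$.

Fix a subgroup with index set $D$ of size $m\ge\gamma$. It suffices to show that it fails with probability at most $\beta/K$.

Cut $[n]$ into consecutive blocks of length $L=\lfloor1/\eta\rfloor$, allowing the first and last to be shorter. Let $V_i$ be the interval from $i$ to the end of its block, and let $\ell_i=|V_i|$. If the cuts have a uniformly random offset, then $\ell_i$ is the minimum of $n-i+1$ and a uniform element of $[L]$. Hence $\mathbb E\,\ell_i^{-1/2}\le2/\sqrt L+(n-i+1)^{-1/2}$, and we can fix an offset with
$$\sum_{i\in D}\ell_i^{-1/2}\le\frac{2m}{\sqrt L}+2\sqrt m.\tag{4}$$

Let $\mathcal F_i$ consist of $h$, the number of members in every block, and $\xi_1,\dots,\xi_{i-1}$. Define
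$$b_i=\mathbb E[\sigma_i\mid\mathcal F_i],\qquad v_i=\frac1{\ell_i}\sum_{j\in V_i}\sigma_j.$$
We first show that $b_i$ is usually close to $v_i$, and then that $v_i$ is usually small.

**Claim 1.** *With probability at least $1-\beta/(4K)$, we have $\sum_{i\in D}|b_i-v_i|\le8m\sqrt\eta$.*

*Proof.* Set $\theta=4\sqrt\eta$. Condition on the block totals and on $\xi_1,\dots,\xi_{i-1}$. The conditional law $P$ of the split is invariant under permutations of $V_i$. Also, $v_i=\mathbb E_P\sigma_i$ is now constant, and $b_i$ is a function of $h$.

Let $E=\{h:b_i-v_i>\theta\}$ and $g(\xi)=\Pr[h\in E\mid\xi]+\delta/\eta$. By Lemma 1 and the first bound in (2),
$$\mathbb E[(b_i-v_i)\mathbf 1_E]=\mathbb E_P[g\cdot(\sigma_i-v_i)]\le4\eta\sqrt L\;\mathbb E_Pg\le\theta\Big(\Pr[E]+\frac\delta\eta\Big).$$
Thus $\mathbb E(b_i-v_i-\theta)_+\le\theta\delta/\eta$. The same holds for $v_i-b_i$, so
$$\mathbb E(|b_i-v_i|-\theta)_+\le\frac{2\theta\delta}{\eta}\le\frac{\theta\beta}{4K}.$$
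By Markov's inequality, the sum of these excesses over $D$ is at most $\theta m$, except with probability $\beta/(4K)$. ∎

**Claim 2.** *With probability at least $1-\beta/(8K)$, we have $\sum_{i\in D}|v_i|\le2m/\sqrt L+2\sqrt m+\sqrt{8m\Lambda}$.*

*Proof.* Condition on the matching in Fact 1. Then $\mathbb E|v_i|\le\ell_i^{-1/2}$, so (4) bounds the mean of the sum.

Let $w_j=\sum_{i\in D:\,j\in V_i}1/\ell_i$. Flipping the coin of a pair $\{j,j'\}$ changes the sum by at most $2(w_j+w_{j'})$. The intervals $V_i$ within a block are nested, so
$$\sum_jw_j^2=\sum_{\substack{i,i'\in D\\\text{in the same block}}}\frac1{\max\{\ell_i,\ell_{i'}\}}\le2m.$$
The squared differences therefore total at most $16m$. McDiarmid's inequality bounds the failure probability by $e^{-\Lambda}$. ∎

We now bound the Wasserstein distance. Let $F$ be the empirical CDF of $h$ on $D$. For $\tau\in[-1,1]$, set
$$c_i^\tau=\mathbf 1[h_i\le\tau]-F(\tau),\qquad M_\tau=\sum_{i\in D}c_i^\tau(\sigma_i-b_i),\qquad M=\frac12\int_{-1}^1|M_\tau|\,d\tau.$$
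Each $M_\tau$ is a sum of martingale differences whose conditional ranges have length at most $2$. Hoeffding's lemma, followed by Jensen's inequality over $\tau$, gives $\mathbb Ee^{\lambda M}\le2e^{\lambda^2m/2}$. Hence $M\le\sqrt{2m\Lambda}$, except with probability $\beta/(4K)$.

By Fact 1, $|D\cap I|\in[m/4,3m/4]$, except with probability $2e^{-m/8}\le\beta/(4K)$. Outside the four failure events, Fact 2 gives
$$W_1\le\frac{16}{3m}\Big(M+\sum_{i\in D}|b_i|\Big)\le\frac{16}{3}\Big((8+2\sqrt2)\sqrt\eta+4\sqrt{2\Lambda/m}\Big)\le\alpha,$$
where we used $L\ge1/(2\eta)$ and $\Lambda\ge2$. The failure probabilities sum to less than $\beta/K$. ∎

## 7 The Square Root Is Necessary

**Theorem 5.** *There are absolute constants $c,C>0$ such that the following holds for all $\varepsilon\in(0,1]$ and all even $n\ge C\varepsilon^{-1}\ln(2/\varepsilon)$. On the dataset $X=(1,\dots,n)$, some $\varepsilon$-DP algorithm and some learner produce a predictor $h$ with*
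$$W_1\big(h(X_a),h(X_b)\big)\ge\sqrt\varepsilon/135$$
*with probability at least $1-e^{-c\varepsilon n}$.*

Doubling $\varepsilon$ in [1, Theorem 9] would give tolerance $O(\varepsilon)$ here for large $n$. Theorem 5 rules this out when $\varepsilon$ is small.

### 7.1 A Histogram of Lagged Comparisons

Let $w=2k-1\ge3$. Cut $[n]$ into consecutive blocks of length $w$, and call a block *usable* if a complete block follows it. For $z\in[n]^{n/2}$, define
$$Q_B(z)=\#\{j\le n/2-k:\ z_j\in B,\ z_{j+k}-z_j\le w\}.$$
The curator releases $\widetilde Q_B=Q_B+\mathrm{Lap}(w)$ for each usable block $B$. The learner predicts $\operatorname{sign}(\widetilde Q_B-w/2)$ on $B$, and $0$ outside the usable blocks.

Changing $z_j$ affects only comparisons $j$ and $j-k$. The first may move between blocks, so the $\ell_1$-sensitivity is at most $3$. The release is therefore $(3/w)$-DP.

**Lemma 3.** *There is an absolute constant $c_0>0$ with the following property. If $D$ is a union of $J\ge2$ consecutive usable blocks, then $\sum_{i\in D}h_i\sigma_i\ge J\sqrt w/60$, except with probability $2(n+1)e^{-c_0J}$.*

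*Proof.* On the ordered sample,
$$Q_B=\sum_{t\in B}\xi_t\cdot\mathbf 1[\xi_{t+1}+\dots+\xi_{t+w}\ge k].$$
We analyze this expression with independent fair bits. They are balanced with probability at least $1/(n+1)$, so conditioning on balance multiplies the failure probability by at most $n+1$.

The count $Q_B\in[0,w]$ is nondecreasing in each bit. For $t<i$ in $B$, switching $\xi_i$ from $0$ to $1$ switches on term $t$ with probability
$$\frac12\binom{w-1}{k-1}2^{-(w-1)}\ge\frac1{2\sqrt{2w}}.$$
The function $\phi(x)=\mathbb E\operatorname{sign}(x+\mathrm{Lap}(w)-w/2)$ has derivative at least $e^{-1/2}/w$ on $[0,w]$. The quantity $\mathbb E[\phi(Q_B)\sigma_i]$ is half the expected increase in $\phi(Q_B)$ from switching $\xi_i$. So $Y_B=\sum_{i\in B}h_i\sigma_i$ satisfies
$$\mathbb EY_B\ge\frac{e^{-1/2}}{2w}\binom w2\frac1{2\sqrt{2w}}\ge\frac{\sqrt w}{30}.$$

Since $|Y_B|\le|\sum_{i\in B}\sigma_i|$, the variable $Y_B$ is subgaussian with variance proxy $O(w)$. It depends only on $B$, the next block and its own noise. The variables of the odd-numbered blocks are thus independent, as are those of the even-numbered blocks. Each class has at least $J/3$ blocks. By the subgaussian Hoeffding inequality, each class has average at least $\sqrt w/60$, except with probability $e^{-c_0J}$. ∎

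*Proof of Theorem 5.* Let $w$ be the smallest odd integer that is at least $3/\varepsilon$, so $w\le5/\varepsilon$. Apply Lemma 3 to all $J\ge n/(2w)$ usable blocks. For suitable $C$ and $c$, it gives
$$\sum_ih_i\sigma_i\ge n\sqrt\varepsilon/270\tag{5}$$
with probability at least $1-e^{-c\varepsilon n}$. The mean predictions on the two halves differ by $\frac2n\sum_ih_i\sigma_i$. ∎

### 7.2 Consequences for Max-Information and Sorting

For order-invariant $\varepsilon$-DP algorithms, [1, Theorem 6] bounds the $\frac12$-approximate max-information by $O(\varepsilon^2n+\varepsilon\sqrt n)$. On ordered samples, the general $O(\varepsilon n)$ bound of [6] is tight.

**Corollary 6.** *For $C$ large enough, the algorithm of Theorem 5 satisfies $I_\infty^{1/2}(X_a;\mathcal A(X_a))=\Omega(\varepsilon n)$.*

*Proof.* Event (5) has probability at least $3/4$ under the joint law of split and report. If the split is drawn independently of the report, the pairing in Fact 1 and Hoeffding's inequality bound its probability by $e^{-\Omega(\varepsilon n)}$. The max-information is therefore at least $\ln\big((3/4-1/2)e^{\Omega(\varepsilon n)}\big)$. ∎

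**Corollary 7.** *Let the universe be infinite, and let $\mathsf{ord}$ be any deterministic map that permutes its input array. For $\varepsilon$ and $n$ as in Theorem 5, there are a dataset and an $\varepsilon$-DP algorithm $\mathcal A$ such that the conclusion of Theorem 5 holds for $\mathcal A\circ\mathsf{ord}$.*

*Proof.* Fix an infinite sequence of distinct records. Color each subsequence of length $n/2$ by the permutation that $\mathsf{ord}$ applies to it. Ramsey's theorem gives a subsequence $X$ of length $n$ all of whose halves receive the same permutation. Let $\mathcal A$ undo that permutation, replace each $x_i$ by $i$ and every other record by $1$, and run the histogram. These steps preserve DP. ∎

### 7.3 The Conversion Is Optimal in All Parameters

Let $\alpha^*$ be the infimum of those $\alpha$ such that, for every even $n$, every $(\varepsilon,\delta)$-DP algorithm enforces $(\alpha,\beta)$-coherence for every collection of at most $K$ subgroups with size constraint $\gamma$.

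**Theorem 8.** *For $\varepsilon>0$, $\delta\ge0$, $0<\beta\le1/4$ and $\gamma\ge3\ln(K/\beta)$,*
$$\alpha^*=\Theta\Big(\min\Big\{1,\sqrt{\varepsilon+K\delta/\beta+\ln(K/\beta)/\gamma}\Big\}\Big),$$
*with absolute implied constants.*

*Proof.* Some subgroup has an empty side with probability at most $2Ke^{-\gamma/2}\le\beta$, so $\alpha^*\le2$. Together with Theorem 4, this gives the upper bound. For the lower bound we treat the terms separately. Theorem 5 handles $\varepsilon$.

*The $\delta$ term.* Let $\delta>0$, and let $w\ge3$ be the smallest odd integer with $w\ge3\beta/(K\delta)$. Take $n=2(KJ+1)w$, and let the subgroups be $K$ disjoint runs of $J$ usable blocks. With probability $2\beta$, the curator names a uniformly random subgroup and releases its noisy counts. Otherwise it releases nothing.

Shifting $\mathrm{Lap}(w)$ by $\Delta$ changes it by at most $|\Delta|/(2w)$ in total variation. Neighboring inputs therefore give outputs within total variation distance $\frac{2\beta}K\cdot\frac3{2w}\le\delta$, so the curator is $(0,\delta)$-DP.

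Let $J\to\infty$. On the named subgroup $D$, Lemma 3 applies, and $|\sum_{i\in D}\sigma_i|=o(J)$ with probability tending to $1$. Fact 2, applied to $h$ minus its mean on $D$, then gives $W_1=\Omega(1/\sqrt w)$. This happens with overall probability tending to $2\beta$.

*The sampling term.* Release nothing. Take $K$ disjoint subgroups of even size $m\in[\gamma,2\gamma]$, and let $h$ equal $1$ on half of each and $-1$ on the rest. As $n\to\infty$, their membership bits become independent. By Fact 2, each subgroup has $W_1\ge2|S|/m$, where $S$ is a sum of $m$ independent signs.

Put $u^2=\frac29\ln\frac K{4\beta}$, so that $u\le\sqrt m/2$. The reverse Chernoff bound [14] states that $\Pr[S\ge u\sqrt m]\ge e^{-9u^2/2}$ for $\sqrt6\le u\le\sqrt m/2$. If $u^2\ge6$, some subgroup thus has $W_1\ge2u/\sqrt m$ with probability at least $1-e^{-4\beta}>\beta$. If $u^2<6$, then $\ln(K/\beta)=O(1)$, and the Paley–Zygmund inequality gives $\Pr[|S|\ge\sqrt m/10]>0.3>\beta$. ∎

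## 8 Rare Reports Can Reveal Individual Membership

Let $\pi(\varepsilon,n,q)$ be the supremum of $\Pr[i\in I\mid\mathcal A(X_a)\in E]$ over datasets of size $n$, indices $i$, $\varepsilon$-DP algorithms $\mathcal A$, and events $E$ of probability at least $q$. For order-invariant algorithms, exchanging $i$ with a random nonmember bounds this probability by $e^\varepsilon/(1+e^\varepsilon)$, whatever $n$ and $q$ are.

**Theorem 9.** *Let $\varepsilon\in(0,1]$, $q\in(0,1/e]$, $R=\min\{n,\ln(1/q)\}$ and $z_*=\ln(1+\sqrt2)$.*

*(a) We have $\pi(\varepsilon,n,q)\le\frac12+\sqrt\varepsilon\,(6+\log_2R)$.*

*(b) If $\varepsilon\to0$ and $\sqrt\varepsilon\ln R\to s\in[0,\infty]$, then*
$$\pi(\varepsilon,n,q)\longrightarrow\operatorname{sech}^2\big((z_*-s/\sqrt2)_+\big).$$

Note that $\operatorname{sech}^2z_*=1/2$.

### 8.1 Upper Bounds

Let $\mu$ be the law of the split given $E$, and let $\ell=\min\{n,\lceil\ln(1/q)/\varepsilon\rceil\}$. Apply Lemmas 1 and 2 to any nested intervals starting at $\{i\}$. The posterior probability of membership is $p_1$.

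*Proof of (a).* If $\ell=n$, then $p_\ell=1/2$. Otherwise, $\mu$ has relative entropy at most $\ln(1/q)$ from the uniform split $P$, and Fact 1 gives $\mathbb E_Pe^{\lambda(N_\ell-\ell/2)}\le e^{\lambda^2\ell/8}$. The Donsker–Varadhan inequality then yields
$$|p_\ell-1/2|\le\sqrt{\ln(1/q)/(2\ell)}\le\sqrt{\varepsilon/2}.$$
Since $\varepsilon\ell\le2R$, inequality (2) gives $|p_1-1/2|\le\sqrt\varepsilon(6+\log_2R)$. ∎

*Proof of the upper bound in (b).* By (a), we may assume $0<s<\infty$. We may also assume $p_1\ge1/2$. Since $R\le\ell\le2R/\varepsilon$, we have $\sqrt\varepsilon\ln\ell\to s$.

The sequence $A_t=tp_t$ is nondecreasing and lies in $[1/2,\ell]$. Summation by parts and (1) give
$$\sum_{t\le\ell}\frac{\kappa_t}{A_t}\le\varepsilon+\varepsilon\sum_{t<\ell}\Big(1-\frac{A_t}{A_{t+1}}\Big)\le\varepsilon(1+\ln2\ell).\tag{6}$$
By Taylor's theorem, $(a-p)^2\le2d(a\|p)\big(p(1-p)+|a-p|\big)$. Hence
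$$|a_t-p_t|\le\sqrt{2p_t(1-p_t)\kappa_t}+2\kappa_t.\tag{7}$$

Define the nondecreasing function
$$\Psi_\varepsilon(p)=\int_{1/2}^{\max\{p,1/2\}}\frac{du}{2u\sqrt{1-u+\sqrt\varepsilon}}.$$
Let $T=\lceil1/\varepsilon\rceil$. For $t>T$, identity (3) gives $|p_{t-1}-p_t|\le\varepsilon$. If $p_{t-1}>p_t$, then every $u\in[p_t,p_{t-1}]$ satisfies $1-u+\sqrt\varepsilon\ge\max\{1-p_t,\sqrt\varepsilon\}$. So (3) and (7) imply
$$\Psi_\varepsilon(p_{t-1})-\Psi_\varepsilon(p_t)\le(1+\varepsilon)\Big(\sqrt{\frac{\kappa_t}{2tA_t}}+\frac{\kappa_t}{\varepsilon^{1/4}A_t}\Big).$$
This is trivially true when $p_{t-1}\le p_t$. Summing over $T<t\le\ell$, and using Cauchy–Schwarz and (6), we get
$$\Psi_\varepsilon(p_T)-\Psi_\varepsilon(p_\ell)\le(1+\varepsilon)\big(\sqrt{\varepsilon/2}+\varepsilon^{3/4}\big)(1+\ln2\ell)\longrightarrow s/\sqrt2.$$

We have $p_\ell\to1/2$, and $|p_1-p_T|\to0$ by (2). The functions $\Psi_\varepsilon$ converge uniformly to the continuous function $\Psi_0$. Thus $\limsup\Psi_0(p_1)\le s/\sqrt2$. The substitution $u=\operatorname{sech}^2z$ shows that $\Psi_0(\operatorname{sech}^2z)=z_*-z$ for $0\le z\le z_*$, which gives the bound. ∎

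### 8.2 One Noisy Count Attains the Limit

We give each row a deadline and count the rows that miss it. The deadlines are chosen so that falling behind costs slightly more in likelihood than it gains in entropy.

*Proof of the lower bound in (b).* The case $s=0$ is trivial. Otherwise fix $\eta\in(0,1)$ and $0<s'<\min\{s,\sqrt2z_*\}$. Below, $\varepsilon$ is sufficiently small, and implied constants may depend on $\eta$ and $s'$.

**The schedule.** Let $L=2\lceil\varepsilon^{-2}\rceil$ and $t_0=L^2$. Let $T$ be the largest multiple of $L$ that is at most $e^{s'/\sqrt\varepsilon}$. Then $2t_0<T\le R$. For $0\le t\le T$, define
$$p(t)=\operatorname{sech}^2\Big(z_*-(1-\eta)\sqrt{\varepsilon/2}\,\ln\frac T{\max\{t,t_0\}}\Big),\qquad r(t)=tp(t),\qquad\theta=r'.$$
We have $\theta=p$ on $(0,t_0)$ and $\theta=p-(1-\eta)\sqrt{2\varepsilon}\,p\sqrt{1-p}$ on $(t_0,T)$. Both $p$ and $\theta$ lie in $[0.4,\bar p]$ for a constant $\bar p<1$.

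On $(t_0,T)$, Taylor expansion gives $d(\theta\|p)=(1+o(1))(1-\eta)^2\varepsilon p\le(1-\eta)\varepsilon\theta$, uniformly in $t$. Also,
$$\frac{d}{dt}\big[tH(p(t))\big]-H(\theta)=H(p)+(\theta-p)H'(p)-H(\theta)=d(\theta\|p).$$
Integrating, for $t\ge t_0$ we obtain
$$tH(p(t))-\int_0^tH(\theta)\le(1-\eta)\varepsilon\big(r(t)-r(t_0)\big).\tag{8}$$

**The mechanism.** Take $X=(1,\dots,n)$ and $k_j=\lfloor r(jL)\rfloor$ for $0\le j\le T/L$. The last of these is $T/2$. Give each row $u\in(k_{j-1},k_j]$ the deadline $jL$. Let $Q(z)$ count the rows $u\le T/2$ whose entry $z_u$ exceeds its deadline. This count has sensitivity $1$, so releasing $Q+\mathrm{Lap}(1/\varepsilon)$ is $\varepsilon$-DP.

Let $E$ be the event that the report is at most $0$. Given the split, it has probability $\frac12e^{-\varepsilon Q}$. The posterior $\mu$ therefore weights splits by $e^{-\varepsilon Q}$.

Write $N(t)=|I\cap[t]|$. Then $Q=\sum_jQ_j$, where $Q_j$ counts those $u\in(k_{j-1},k_j]$ with $u>N(jL)$.

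**Counting punctual prefixes.** For a multiple $t$ of $L$ in $[t_0,T]$, let $G(t)$ count the bit strings of length $t$ with $N(jL)=k_j$ for all $j\le t/L$. Then $G(t)=\prod_j\binom L{k_j-k_{j-1}}$.

We have $\binom L\Delta\ge e^{LH(\Delta/L)}/(L+1)$, and $(k_j-k_{j-1})/L$ is within $1/L$ of the average of $\theta$ on block $j$. Concavity of $H$ thus gives $\ln G(t)\ge\int_0^tH(\theta)-O(t\ln L/L)$. By (8),
$$\ln G(t)\ge tH(p(t))-(1-\eta)\varepsilon\big(r(t)-r(t_0)\big)-O(\varepsilon^{7/4}t).\tag{9}$$

The most likely value of $N(T)$ is $T/2$, so
$$\Pr[Q=0]\ge\frac{G(T)\,2^{-T}}{T+1}.\tag{10}$$
Together, (9) and (10) give $\Pr[E]\ge e^{-T}\ge q$, as required.

**Long delays are unlikely.** Call block $j$ *late* if $N(jL)\le k_{j-1}$. A late block has $Q_j=k_j-k_{j-1}$. Let $t^*$ be the largest multiple of $L$ in $[t_0,T]$ such that all blocks contained in $(t_0,t^*]$ are late.

**Claim 3.** *For every multiple $t$ of $L$ in $(t_0,T]$,*
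$$\mu(t^*=t)\le\exp\Big(-\eta\varepsilon\big(r(t)-r(t_0)\big)+O(\varepsilon^{7/4}t)\Big).$$

*Proof.* Write $t=bL$. If $t^*=t$, then $\sum_{j\le b}Q_j\ge r(t)-r(t_0)-1$.

For $t=T$, it follows that $\mu(t^*=T)\le e^{-\varepsilon(r(T)-r(t_0)-1)}/\Pr[Q=0]$. Now apply (9) and (10).

For $t<T$, the event $t^*=t$ means that block $b$ is late and block $b+1$ is not. This forces $k_b<N(t+L)\le k_b+L$. Condition on such a value $N$ of $N(t+L)$ and on all bits after $t+L$. This fixes $Q_j$ for every $j>b$. The number of possible prefixes is
$$\binom{t+L}N\le p(t)^{-N}(1-p(t))^{-(t+L-N)}=e^{tH(p(t))+O(L)}.$$
At least $G(t)$ of them have $\sum_{j\le b}Q_j=0$, because each string counted by $G(t)$ can be extended by a block with $N-k_b$ ones. The conditional $\mu$-probability of $t^*=t$ is therefore at most
$$e^{tH(p(t))+O(L)}\,e^{-\varepsilon(r(t)-r(t_0)-1)}\big/G(t).$$
The claim follows from (9) and $L\le\varepsilon^2t$. ∎

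If $t\ge(1+\sqrt\varepsilon)t_0$, then $r(t)-r(t_0)\ge0.2\sqrt\varepsilon\,t$. Claim 3 then gives $\mu(t^*=t)\le e^{-\varepsilon^2t}\le e^{-t/L}$, and these bounds sum to $o(1)$. So with posterior probability $1-o(1)$, we have $t^*<(1+\sqrt\varepsilon)t_0$.

In that case the block after $t^*$ is not late, so $N(t^*+L)\ge r(t_0)-1$. Hence
$$N(t_0)\ge t_0p(t_0)-1-\sqrt\varepsilon\,t_0-L.$$
By averaging, some record $i\le t_0$ has posterior membership probability at least $p(t_0)-o(1)$. Finally, $p(t_0)\to\operatorname{sech}^2(z_*-(1-\eta)s'/\sqrt2)$. Letting $\eta\downarrow0$ and $s'\uparrow\min\{s,\sqrt2z_*\}$ completes the proof. ∎

### 8.3 Using Our Theorems to Protect Sorted Data

The proof of Theorem 9(a) also gives a guarantee outside the coherence experiment. Let $\mathcal A$ be $(\varepsilon,\delta)$-DP on arrays of length $N$ over a universe containing a blank symbol. On a list of at most $N$ records, let $\mathcal B$ keep each record independently with probability $1/2$, preserve the order, pad with blanks, and run $\mathcal A$.

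**Corollary 10.** *Let $\varepsilon>0$, and let $\delta'\in(0,1/2]$ satisfy $\delta'\ge\delta/\varepsilon$. Suppose that $b=\sqrt\varepsilon\,(6+\log_2\ln(2/\delta'))$ is at most $1/4$. Then $\mathcal B$ is $(3b,\delta')$-DP with respect to inserting or deleting one record anywhere in the list.*

*Proof.* Fix a list $x$, an index $i$ and an event $E$. Appending blanks to $x$, and truncating the sampled array to length $N$, does not change the input to $\mathcal A$. So intervals of any length around $i$ are available.

As in Lemma 1, $g(\xi)=\Pr[\mathcal A\in E\mid\xi]+\delta'$ is $\varepsilon$-smooth. Tilting the independent fair bits by $g$ gives a density of at most $2/\delta'$. The proof of Theorem 9(a), with $q=\delta'/2$, shows that $|p_1-1/2|\le b$. Deleting record $i$ amounts to conditioning on $\xi_i=0$, so
$$\frac{\Pr[\mathcal B(x_{-i})\in E]+\delta'}{\Pr[\mathcal B(x)\in E]+\delta'}=2(1-p_1)\in[1-2b,1+2b].$$
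Both this ratio and its reciprocal are at most $\min\{2,e^{3b}\}$, which gives the result. ∎

The double logarithm cannot be replaced by $o(\log\log(1/\delta'))$. Section 8.2 used only that the first $T$ bits are exchangeable and that $\Pr[N(T)=T/2]\ge1/(T+1)$. It therefore applies to independent sampling, with blanks counted as missing their deadlines. Take $\delta'=e^{-2T}$. The event constructed there has probability at least $e^{-T}$, and deleting one record lowers that probability by a constant factor, while $\sqrt\varepsilon\ln\ln(1/\delta')$ stays bounded.

Theorem 9 determines the limiting risk to one person exactly, whereas Theorem 8 is tight only up to constants. The optimal coefficient of $\sqrt\varepsilon$ in the coherence tolerance remains open.
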